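# Characterizing the Minimum Packet Size for Timeliness-Based Gossip in Fully-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In timeliness-based gossip, $n$ nodes track a finite-state Markov source by keeping the packet with the largest version number. Version numbers are unbounded, and we determine how many bits per packet are actually needed. We consider a large fully-connected network whose per-node gossip rate $\lambda$ is at least the source push rate $\lambda_s$, and let $\tau=(\lambda_s/\lambda)\log n$. We prove that the smallest packet alphabet with which the nodes can reproduce the timeliness-based estimates with error probability $\varepsilon$ has size

$$\Theta\left(1+\frac{\log(1/\varepsilon)}{\log\left(1+\tau^{-1}\log(1/\varepsilon)\right)}\right)$$

for $1/n\le\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ and the implied constants depend only on the source and $\lambda_s$, so the packet size is determined up to a constant number of bits. The lower bound allows unlimited memory, synchronized clocks, node identities and shared randomness. The upper bound is attained by a self-stabilizing finite-state rule that uses none of these. For fixed $\varepsilon$, the minimum alphabet size has the same order as the average version age, which gives $\log_2\log n+O(1)$ bits at constant rates. Finally, suppose that $\tau$ is fixed and that the most likely future state of the source is always its present state. Then the best accuracy with $K$ symbols falls short of the unconstrained optimum by $K^{-\Theta(K)}$, for $K$ between a large constant and a small multiple of $\log n$.

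**Index Terms**—information accuracy, gossip networks, version age of information, bounded timestamps, self-stabilization

## I. Introduction

Gossip lets a source keep a large network informed while contacting only a few nodes itself. In the age of information literature, each packet carries a timestamp or version number, and a receiver keeps the fresher of two packets [2], [3]. Yates showed that the average version age under this rule grows as $\log n$ in a fully-connected (FC) network [2]. Tekez, Bastopcu and Gezici [1] then asked how often the stored content is correct when the source is a continuous-time Markov chain (CTMC). They computed this accuracy and proposed general acceptance rules as a direction for further work. Their model has a notable imbalance: the content of a packet may be a single bit, while its version number grows without bound. We ask how much of this overhead is necessary, over all possible rules.

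Work on other topologies [4], forged timestamps [5] and strategic sources [6] retains unbounded counters. Wrap-around counters are common in practice [7], and bounded and self-stabilizing timestamps have been developed for worst-case schedules [8], [9]. These results do not determine what is needed under random gossip.

A second line of work broadcasts a bit with constant-size messages in polylogarithmic time, from any initial configuration [10], [11]. It may therefore seem that constant-size packets should suffice for tracking. However, matching the timeliness-based rule requires several updates to spread simultaneously, each at the full epidemic speed. State lower bounds for population protocols, such as those in [12], concern other tasks and restrict node memory. We restrict only the packets.

Our contributions, all for large FC networks with $\lambda\ge\lambda_s$, are the following. $(i)$ We construct a finite-state rule that emulates timeliness-based gossip from any initial configuration (Theorem 1). $(ii)$ We prove a converse for every protocol with a finite packet alphabet (Theorem 2). $(iii)$ We show that the two bounds match up to a constant number of bits for error probabilities between $1/n$ and a small constant (Theorem 3). $(iv)$ We give version age an operational meaning: at a fixed small error probability, it equals the minimum alphabet size up to constant factors (Corollary 1). $(v)$ For persistent sources, defined in Section V, and gossip rates of order at least $\log n$, we determine the packet size needed for near-optimal accuracy (Corollaries 2 and 3).

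The construction uses two existing ideas: a leader-driven phase clock [13], and the rock-paper-scissors rule with an undecided state that Gąsieniec, Grodzicki and Stachowiak call split capture [12]. The converse uses the interaction-tree approximation of mean-field systems [15]. It is related in spirit to [14], where bounded messages are shown to lose information in reconstruction on trees. Its main new step is that an update known to a fraction $D$ of the nodes can spread at full speed only if some symbol is sent with probability comparable to $D$. Updates of different ages have very different values of $D$, so they need different symbols.

## II. System Model and Problem Formulation

We use the network of [1]. The source $Q(t)$ is a stationary irreducible CTMC on $\{1,\dots,M\}$, with $M\ge2$. It has generator $\mathbf Q$, transition probabilities $P_{mm'}(r)$, stationary distribution $\pi$ and exit rates $\nu_m$. We write $\bar\nu=\sum_m\pi_m\nu_m$.

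The source pushes to each of the $n$ nodes at rate $\lambda_s/n$, and node $i$ transmits to node $j\ne i$ at rate $\lambda/(n-1)$. These Poisson processes, which we call the *schedule*, are independent of each other and of the source. We choose the time unit so that $\lambda_s=1$, assume $\lambda\ge1$, and set

$$\tau=\frac{\log n}{\lambda}.$$

Logarithms are natural unless a base is shown.

A push *reaches* node $j$ if $j$ is its receiver or a time-ordered chain of transmissions leads from its receiver to $j$. Let $\Delta_j(u)$ be the age at time $u$ of the latest push that has reached $j$. Under the timeliness-based rule, node $j$ stores the content

$$S_j(u)=Q\big(u-\Delta_j(u)\big).$$

Until a push reaches $j$, we set $\Delta_j(u)=\infty$ and $S_j(u)=1$.

In a *$K$-symbol protocol*, every gossip packet is one of $K$ symbols, where silence counts as a symbol. The *history* of a node lists the times and partners of all its past transmissions and receptions, together with everything it has received. All parties share a random seed that is independent of the source and the schedule. The protocol specifies the following measurable functions, which may depend on $n$, $\lambda$ and $\mathbf Q$.

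- The symbol sent by $i$ to $j$ at time $u$ is a function of $(i,j,u)$, the seed and the history of $i$.
- The estimate $Y_j(u)\in\{1,\dots,M\}$ is a function of $(j,u)$, the seed and the history of $j$.
- A push, which may have any size, is a function of the seed, the source path so far, and the times and receivers of the pushes so far.

For events $B_j(u)$, write $\langle B\rangle_T=\frac1{nT}\sum_j\int_0^T\mathbb P(B_j(u))\,du$. The *mismatch* and the *average accuracy* of a protocol $\mathcal P$ are

$$\mathsf e(\mathcal P)=\limsup_{T\to\infty}\langle Y\ne S\rangle_T,\qquad \mathsf a(\mathcal P)=\liminf_{T\to\infty}\langle Y=Q\rangle_T .$$

Let $\mathsf a_{\rm tb}=\lim_T\langle S=Q\rangle_T$ be the timeliness-based accuracy studied in [1]. Clearly $\mathsf a(\mathcal P)\ge\mathsf a_{\rm tb}-\mathsf e(\mathcal P)$. Our goal is to characterize

$$K^*(\varepsilon)=\min\{K:\ \text{some $K$-symbol protocol has }\mathsf e(\mathcal P)\le\varepsilon\}.$$

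We first locate the age $\Delta_j(u)$, using the backward exploration of [4].

**Lemma 1.** *Suppose that pushes occur at total rate $\beta\in[1,\lambda]$ throughout $[u-\tau-30/\beta,\,u]\subset[0,\infty)$. Then $\mathbb P(|\Delta_j(u)-\tau|>30/\beta)\le1/20$.*

*Proof.* Let $Z(r)$ count the nodes, including $j$, from which a chain of transmissions in $(u-r,u]$ leads to $j$. This is a pure birth process with rates $\lambda k(n-k)/(n-1)$, so $\mathbb EZ(r)\le e^{\lambda r}$. Pushes hit these nodes at rate $\beta Z(r)/n$, and the first hit occurs at $r=\Delta_j(u)$. Hence

$$\mathbb P(\Delta_j(u)<\tau-30/\beta)\le\frac{\beta}{\lambda n}e^{\lambda\tau-30\lambda/\beta}\le e^{-30}.$$

The time for $Z$ to reach $n/2$ is a sum of independent exponentials, indexed by $k<n/2$, with means at most $\lambda^{-1}(1/k+1/(n-k))$. Its mean is at most $\tau+1/\beta$ and its variance is at most $7/\beta^2$. It therefore exceeds $\tau+15/\beta$ with probability at most $7/196$. After that time, hits occur at rate at least $\beta/2$. The total failure probability is at most $e^{-30}+7/196+e^{-7.5}<1/20$. ∎

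For $\beta=1$, the same estimates give $\max\{1,\tau-1\}\le\mathbb E\Delta_j\le\tau+3$ in steady state. Thus the average version age, which equals $\bar\nu\,\mathbb E\Delta_j$, is $\Theta(1+\tau)$.

## III. The Finite-State Gossip Protocol

When counters wrap around, a rare burst of pushes can leave the network with values that chase one another around the cycle. We add a four-valued phase that tells each node where to cut the cycle.

Fix an integer $\ell\ge1$ and let $L=2\ell$. The source numbers its pushes consecutively and stores this number modulo $3L$. Each node stores

- a *phase* $z\in\mathbb Z_3\cup\{\bot\}$, where $\bot$ is called blank,
- a *stamp* $v\in\{0,\dots,3L-1\}$, whose *block* is $\lfloor v/L\rfloor\in\mathbb Z_3$,
- a content $y$, which is its estimate.

A gossip packet is the sender's state, so $K=24M\ell$.

**Algorithm 1** (the protocol $\mathcal A_\ell$).

1. On receiving push number $i$, set $v\leftarrow i\bmod 3L$ and set $y$ to the source state. If $i=kL$ for an integer $k$, also set $z\leftarrow k\bmod3$.
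2. On receiving a gossip packet $(z',v',y')$, do the following in order.
   - Let $\gamma=z$ if $z\neq\bot$, and otherwise let $\gamma$ be the block of $v$. Order the stamps by block according to $\gamma-1<\gamma<\gamma+1$, and numerically within each block. If $v'$ is above $v$, set $(v,y)\leftarrow(v',y')$.
   - If $z=\bot$, set $z\leftarrow z'$. Otherwise, if $z'=z+1$, set $z$ to $z'$ or to $\bot$ according to a fair coin.

These rules involve $n$ and $\lambda$ only through the choice of $\ell$.

### A. Characterization of the Phase Dynamics

The phase rule is a form of split capture. Its logarithmic extinction time is proved in [12] for the rates used there, and we claim no novelty for the next lemma. We include a short proof for our rates. The shift of order $1/n$ in Step 2 also appears in [12].

**Lemma 2.** *Let $T$ be either of the following times:*

*(a) the time for a given push to reach all nodes;*

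*(b) the time until all nodes share one non-blank phase, when there are no pushes and at least one initial phase is non-blank.*

*There is an absolute constant $C_0\ge1$ such that, for all large $n$ and all $x\ge0$,*

$$\mathbb P\big(T>C_0(\log n+x)/\lambda\big)\le e^{-x}.$$

*Proof.* Rescale time so that $\lambda=1$. By the Markov property, it suffices to prove $\mathbb P(T>C_0\log n)\le1/n$ from every starting configuration.

Let $\mathcal L$ denote the generator. Suppose that a function $\Phi\ge0$ satisfies $\mathcal L\Phi\le-c\Phi$ and $n^{-3}\le\Phi\le n$ on a set of configurations, for a constant $c>0$. Then $e^{cr}\Phi$ is a supermartingale until the set is left. Hence the set is left within time $O(\log n)$ with probability at least $1-n^{-2}$. We use this fact repeatedly.

For (a), let $k<n$ nodes have been reached and take $\Phi=(n-k)/k$. Since $k$ increases at rate $k(n-k)/(n-1)$, we have $\mathcal L\Phi\le-\Phi/2$.

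For (b), let $N_i$ count the nodes in phase $i$, and put $N=N_0+N_1+N_2$. Senders do not change state, so $N\ge1$ at all times.

*Step 1: most nodes become non-blank.* The count $N$ increases at rate $r_+=N(n-N)/(n-1)$. It decreases at a rate $r_-\le N^2/(6(n-1))$, which is zero when $N=1$. For $N\le3n/4$, we have $r_+\ge N/4$ and $r_-/r_+\le N/(6(n-N))\le1/2$. For large $n$, this gives

$$\mathcal L\frac1N\le-\frac{r_+}{3N(N+1)}\le-\frac1{24N}.$$

So $N$ exceeds $3n/4$ within time $O(\log n)$. Moreover, $2^{-N}$ is a supermartingale while $N\le3n/4$. Each later excursion below $3n/4$ thus falls below $n/2$ with probability at most $2^{1-n/4}$. The total jump rate is at most $n$, so $N\ge n/2$ throughout the next $O(\log n)$ time units, except with exponentially small probability.

*Step 2: one phase disappears.* Suppose that $N\ge n/2$ and all $N_i>0$. Define

$$U=\frac{27N_0N_1N_2}{N(N+1)(N+2)}<1,\qquad \Gamma=N^2-3\sum_iN_iN_{i+1}=\frac12\sum_i(N_i-N_{i+1})^2 .$$

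The transitions and the resulting changes $\delta U$ are as follows.

| Transition | Rate | $\delta U/U$ |
|---|---|---|
| $\bot\to i$ | $\frac{(n-N)N_i}{n-1}$ | $\frac{N-3N_i}{N_i(N+3)}$ |
| $i\to\bot$ | $\frac{N_iN_{i+1}}{2(n-1)}$ | $\frac{3N_i-N-2}{N_i(N-1)}$ |
| $i\to i+1$ | $\frac{N_iN_{i+1}}{2(n-1)}$ | $\frac{N_i-N_{i+1}-1}{N_iN_{i+1}}$ |

Summing over the transitions yields

$$\mathcal LU=-\frac{U}{2(n-1)}\left(\frac{\Gamma+2N}{N-1}+3\right)\le-\frac{U(\Gamma+n)}{2n^2}.\tag{1}$$

Each numerator in the last column has square $O(\Gamma+1)$. Also, $U/N_i\le54/n$ and $U/(N_iN_{i+1})\le108/n^2$. Hence, for an absolute constant $C'\ge1$,

$$\sum\text{rate}\cdot(\delta U)^2\le C'U(\Gamma+1)/n^3 .\tag{2}$$

Let $\alpha=4C'/n$, $\phi(x)=x/(1+\alpha-x)$ and $\Phi=\phi(U)$. Then $n^{-3}\le\Phi\le n$ for large $n$, and

$$\phi(U+\delta U)-\phi(U)=\phi'(U)\left(\delta U+\frac{(\delta U)^2}{1+\alpha-U-\delta U}\right)\le\phi'(U)\left(\delta U+\frac{(\delta U)^2}{\alpha}\right).$$

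Together with (1) and (2), this gives

$$\mathcal L\Phi\le-\phi'(U)\frac{U(\Gamma+n)}{4n^2}\le-\frac{\Gamma+n}{4n^2(1+\alpha-U)}\,\Phi .$$

Schur's inequality, $N^3+9N_0N_1N_2\ge4N\sum_iN_iN_{i+1}$, implies $27N_0N_1N_2/N^3\ge1-4\Gamma/N^2$. Therefore

$$1+\alpha-U\le\alpha+\frac{4\Gamma}{N^2}+\frac3N=O\left(\frac{\Gamma+n}{n^2}\right).$$

Thus $\mathcal L\Phi\le-c\Phi$, and one phase disappears within time $O(\log n)$.

*Step 3: one phase takes over.* An absent phase cannot reappear. So there is now a phase $i$ that is present while $i+1$ is absent. Its holders never change, and they convert any other receiver with probability at least $1/2$. The function used in (a), with $k=N_i$, satisfies $\mathcal L\Phi\le-\Phi/4$. Adding the failure probabilities of the three steps completes the proof. ∎

### B. Characterization of the Mismatch

**Theorem 1.** *For all large $n$, all initial states, all $\ell\ge1$ and all $0<\eta\le\lambda/(2C_0)$,*

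$$\mathsf e(\mathcal A_\ell)\le20\,e^{C_0\eta\tau}(1+\eta)^{-\ell}.$$

*The same bound holds for the expected long-run fraction of time during which at least one node has $Y_j\ne S_j$.*

*Proof.* Epoch $k$ lasts from push $kL$ until just before push $(k+1)L$, and its *midpoint* is push $kL+\ell$. Call the epoch *good* if all phases agree at the midpoint and the midpoint push reaches every node before the epoch ends. We read phases and blocks modulo 3.

We claim that if epochs $k,\dots,k+4$ are good, then $Y_j=S_j$ for all $j$ throughout epoch $k+5$.

Consider the phases first. Epoch $k$ ends with a common phase $z$, after which one node is given phase $k+1$. If $z\in\{k,k+1\}$, that node cannot be converted, so epoch $k+1$ ends with common phase $k+1$. If $z=k+2$, the other nodes cannot be converted, so it ends with common phase $k+2$. Either way, epoch $k+2$ starts with all phases in $\{k+1,k+2\}$ and with $k+2$ present. By induction, all phases lie in $\{k'-1,k',\bot\}$ during each epoch $k'\in\{k+2,\dots,k+5\}$. For $k'\le k+4$, they all equal $k'$ from the midpoint onward.

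Now consider the stamps after the midpoint of epoch $k'\in\{k+2,k+3\}$. Every node ranks block $k'-1$ lowest. A node outside this block never enters it, and any node that hears from such a node is outside it afterward. Since the midpoint push reaches everyone, block $k'-1$ is empty when the epoch ends. Only a push can refill an empty block. Hence all stamps lie in block $k+3$ at the end of epoch $k+3$.

During epoch $k+4$, only blocks $k+3$ and $k+4$ occur. Every comparison uses $\gamma\in\{k+3,k+4\}$, and both values rank block $k+4$ above block $k+3$. By induction over the events, a node is in block $k+4$ exactly when a push of this epoch has reached it. In that case it holds the stamp and content of the latest such push. This applies to every node by the end of the epoch. During epoch $k+5$, the comparisons likewise order the pushes of epochs $k+4$ and $k+5$ chronologically. This proves the claim.

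It remains to bound the frequency of bad epochs. Only the first push of an epoch affects the phases. So an epoch is bad only if at least $\ell$ pushes occur during one of two times $T$ of the kinds in Lemma 2, each independent of the subsequent push times. The number $J$ of pushes during such a time satisfies

$$\mathbb E(1+\eta)^J=\mathbb Ee^{\eta T}\le\frac{e^{C_0\eta\tau}}{1-C_0\eta/\lambda}\le2e^{C_0\eta\tau}.$$

Given the past, an epoch is therefore bad with probability at most $4e^{C_0\eta\tau}(1+\eta)^{-\ell}$.

Apart from an initial period of finite mean, mismatches occur only in the five epochs that follow a bad epoch. These have total expected length $5L$, and epochs begin at long-run rate $1/L$. The bound follows. ∎

## IV. The General $K$-Symbol Gossip Protocol

We now show that no protocol can do substantially better. We compare two runs whose sources separate at some time, and bound how quickly the nodes learn which run they are in.

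For distributions $P$ and $P'$, let $h(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. It does not increase under data processing, and the total variation distance satisfies $h\le\mathrm{TV}\le\sqrt{2h}$. For Poisson processes with finite intensity measures $\mu$ and $\mu'$, we have [16]

$$h=1-\exp\Big(-\tfrac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\Big).\tag{3}$$

### A. The Tree Approximation

Fix a protocol and a time $t$. A *configuration* $x$ consists of the seed and all histories at time $t$. Given $x$, we define the *tree history* $H_j(s)$ for $s\ge t$ recursively.

Start with the history of $j$ in $x$. On $(t,s)$, add fresh Poisson transmissions and receptions at the true rates, with no pushes. For a reception from $i$ at time $r$, compute the received symbol from an independent copy of $H_i(r)$.

The number of copies used, including the root, is a rate-$\lambda$ Yule process at time $s-t$. It is therefore geometric with mean $e^{\lambda(s-t)}$.

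**Lemma 3.** *Let $t\le u\le t+\tau/3$, and let the push rate on $(t,u]$ be at most $\lambda$. Condition on the seed, the entire source path and the schedule up to time $t$. Then the history of node $j$ at time $u$ is within total variation distance $O(n^{-1/3}\log^2n)$ of $H_j(u)$, with an absolute implied constant.*

*Proof.* The number $Z$ of copies satisfies $\mathbb EZ\le n^{1/3}$ and $\mathbb EZ^2\le2n^{2/3}$. There are $Z-1$ receptions. Given these, the number of added transmissions is Poisson with mean at most $Z\log n$. Each event names a partner chosen uniformly from $n-1$ nodes. Hence the root and all named partners are distinct, except with probability $O(n^{-1/3}\log^2n)$.

Explore the true schedule backward from $(j,u)$, one node at a time. When node $i$ is found to transmit to an explored node at time $r$, reveal the gossip events at $i$ during $(t,r)$. Build the tree from these events, but substitute independent events on any part of a link that was revealed earlier.

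An event on such a part, whether true or substituted, would name some node twice. So the two explorations coincide when all names in the tree are distinct. The two histories then coincide unless an explored node receives a push during $(t,u]$. This has probability at most $\lambda\tau\,\mathbb EZ/n\le n^{-2/3}\log n$. ∎

### B. Characterization of Information Growth

Let $p_{ij}(s,\sigma)$ be the probability, computed from $H_i(s)$, that $i$ would send symbol $\sigma$ to $j$ at time $s$. For parameters $d>0$ and $w\ge1/\lambda$, define

$$D(s)=de^{\lambda(s-t)},\qquad \kappa(y)=\min\{y,1/y\},\qquad\kappa(0)=0 .$$

We call link $(i,j)$ *resonant* in $x$ at time $s$ if

$$\sum_{\sigma=1}^K\kappa\big(p_{ij}(s,\sigma)/D(s)\big)>e^{-\lambda w}.\tag{4}$$

Let $f(x)$ be the fraction of resonant links, averaged over $s\in[t+w,t+2w]$. In the next lemma, $D(s)$ bounds the fraction of nodes that a difference between two configurations can have reached. Without resonance, the information delivered is much smaller than this bound.

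**Lemma 4.** *Let $x$ and $x'$ have the same seed, and let their histories agree outside a set $F$ with $|F|\le d(n-1)$. If $f(x)+f(x')\le1/8$, then for every $u\ge t+2w$ the laws of their tree histories satisfy*

$$\frac1n\sum_jh\big(H_j(u),H_j'(u)\big)\le5e^{-\lambda w/2}D(u).$$

*Proof.* Primes refer to $x'$. Let $h_{ij}(s)=h(p_{ij}(s,\cdot),p'_{ij}(s,\cdot))$, and define

$$I_j(s)=\frac{\lambda}{n-1}\sum_{i\ne j}\int_t^sh_{ij}(r)\,dr .$$

The receptions in $H_j(s)$, marked by sender and symbol, form a Poisson process with intensity $\lambda p_{ij}(r,\sigma)/(n-1)$. The transmission times and partners are independent of this process and have the same law under $x$ and $x'$. By (3) and data processing,

$$h_{jk}(s)\le h\big(H_j(s),H_j'(s)\big)\le I_j(s)\qquad(j\notin F).\tag{5}$$

Two trees built from the same randomness produce the same symbol unless some copy belongs to a node of $F$. Each non-root copy does so with probability at most $d$. Thus

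$$h_{ij}(s)\le\mathrm{TV}\big(p_{ij}(s,\cdot),p'_{ij}(s,\cdot)\big)\le D(s)-d\qquad(i\notin F).\tag{6}$$

Since $h_{ij}\le1$ for $i\in F$, we obtain $\dot I_j\le\lambda D$, and so $I_j(s)\le D(s)$.

Next, fix $i\notin F$ and a symbol with probabilities $p$ and $p'$. Let $\bar p=\max\{p,p'\}$. By (6), $|p-p'|\le D$, and hence

$$(\sqrt p-\sqrt{p'})^2\le\min\{\bar p,\,D^2/\bar p\}\le D\big(\kappa(p/D)+\kappa(p'/D)\big).$$

If the link is resonant in neither configuration, summing over the symbols gives $h_{ij}(s)\le e^{-\lambda w}D(s)$. Let $\chi_{ij}(s)$ be the indicator that it is resonant in at least one of them. Using (5) for these links, we find

$$h_{ij}(s)\le\mathbf 1_{\{i\in F\}}+e^{-\lambda w}D(s)+\chi_{ij}(s)I_i(s).\tag{7}$$

Let $\theta(s)$ be the spectral norm of the matrix with off-diagonal entries $\chi_{ij}(s)/(n-1)$ and zero diagonal. Its row and column sums are at most one, so $\theta\le1$. By the Frobenius bound, $\theta^2$ is at most twice the fraction of links with $\chi_{ij}=1$. By the hypothesis and Jensen's inequality, the average of $\theta$ over $[t+w,t+2w]$ is at most $1/2$.

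Define

$$\psi(s)=\frac1{D(s)}\Big(\frac1n\sum_jI_j(s)^2\Big)^{1/2}\le1 .$$

On $[t+w,t+2w]$ we have $d/D(s)\le e^{-\lambda w}$. So (7) gives, almost everywhere on this interval,

$$\dot\psi\le2\lambda e^{-\lambda w}-\lambda(1-\theta)\psi .$$

Integrating yields $\psi(t+2w)\le e^{-\lambda w/2}+2\lambda we^{-\lambda w}\le3e^{-\lambda w/2}$.

At later times, the bound $h_{ij}\le\mathbf 1_{\{i\in F\}}+I_i$ gives $\dot\psi\le\lambda e^{-\lambda(s-t)}$. Hence $\psi(u)\le4e^{-\lambda w/2}$. By (5), the nodes outside $F$ contribute at most $\psi(u)D(u)$ to the required average. The nodes in $F$ contribute at most $d\le e^{-2\lambda w}D(u)$. ∎

### C. The Lower Bound on the Mismatch

Let $B_j(u)$ be the event that $Y_j(u)\ne S_j(u)$ and $\Delta_j(u)\le2\tau$.

**Theorem 2.** *There are constants $C_1,C_2\ge1$, depending only on $\mathbf Q$, such that the following holds for all large $n$. If $1\le\beta\le\lambda$ and $K\le\beta\tau/C_1$, then every $K$-symbol protocol satisfies*

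$$\mathsf e(\mathcal P)\ge\liminf_{T\to\infty}\langle B\rangle_T\ge\exp\big(-C_2(1+\tau\beta\log\beta)\big).$$

*Proof.* Define

$$p_0=e^{-60(\nu_1+\nu_2)}\sum_m\pi_mP_{m1}(1)P_{m2}(1)>0,\qquad C_1=384000/p_0 .$$

Fix $t\ge\tau$, and let $\mathcal J=[t+\tau/6,\,t+\tau/3]$ and $w=100/\beta$. Then $w\ge1/\lambda$. Also $2w\le\tau/6$, because $\beta\tau\ge C_1$.

Let $\tilde{\mathbb P}$ be the law under which the source generator and the push rate are both multiplied by $\beta$ during $[t-\tau,t+\tau]$. The protocol and the gossip rates are unchanged, and the source still has marginal distribution $\pi$. Steps 1–3 take place under $\tilde{\mathbb P}$.

*Step 1: two runs.* For $u\in\mathcal J$, set $b=u-\tau-31/\beta$, which lies in $[t-\tau,t)$. Let $Q'$ agree with $Q$ up to time $b$ and then evolve independently from $Q(b)$. Run the protocol on $Q$ and on $Q'$ with the same seed and schedule. Let $x$ and $x'$ be the two configurations at time $t$. They have the same law, and $x$ does not depend on $u$.

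Let $F$ be the set of nodes reached by time $t$ by pushes made in $(b,t]$. The two runs have the same histories outside $F$. Each push spreads no faster than a rate-$\lambda$ Yule process, so

$$\tilde{\mathbb E}|F|\le\beta\int_b^te^{\lambda(t-r)}dr\le e^{\lambda(t-b)}.$$

Choose $d=20e^{\lambda(t-b)}/(n-1)$. Then $|F|\le d(n-1)$ with probability at least $19/20$. With this choice,

$$D(s)=\frac{20e^{\lambda(s-b)}}{n-1},\qquad D(u)\le40e^{31\lambda/\beta}.\tag{8}$$

*Step 2: resonance is rare.* Write $f_u$ for $f$, since it depends on $u$ through $d$. Fix $x$, a link and a time $s$. The probabilities $p_{ij}(s,\sigma)$ do not depend on $u$, while $\log D(s)$ is affine in $u$ with slope $-\lambda$. For each symbol, therefore,

$$\int_{\mathcal J}\min\Big\{1,\,e^{\lambda w}\kappa\Big(\frac{p_{ij}(s,\sigma)}{D(s)}\Big)\Big\}du\le\frac1\lambda\int_{\mathbb R}\min\{1,e^{\lambda w-|y|}\}\,dy=2w+\frac2\lambda\le4w .$$

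Whenever (4) holds, these $K$ integrands sum to at least one. So the link is resonant for a set of $u$ of length at most $4Kw$. It follows that the average of $f_u(x)$ over $\mathcal J$ is at most $24Kw/\tau\le2400/C_1$.

For each $u$, we have $\tilde{\mathbb E}f_u(x')=\tilde{\mathbb E}f_u(x)$. By Markov's inequality, the probability that $f_u(x)+f_u(x')>1/8$, averaged over $u\in\mathcal J$, is at most $38400/C_1=p_0/10$.

*Step 3: the nodes cannot distinguish the runs.* Let $E$ be the event that $Q\equiv1$ and $Q'\equiv2$ on

$$[b+1/\beta,\,b+61/\beta]=[u-\tau-30/\beta,\,u-\tau+30/\beta].$$

This event has probability $p_0$ and is independent of the schedule. Let

$$G=E\cap\{|F|\le d(n-1)\}\cap\{f_u(x)+f_u(x')\le1/8\}.$$

By Steps 1 and 2, the average of $\tilde{\mathbb P}(G)$ over $\mathcal J$ is at least $0.85p_0$.

Condition on the seed, both source paths and the schedule up to $t$. This information determines whether $G$ occurs. On $G$, Lemma 4 and (8) bound the average squared Hellinger distance between the tree histories by

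$$200e^{(31-50)\lambda/\beta}\le200e^{-19}.$$

By Lemma 3, for large $n$ the total variation distance between the conditional laws of $Y_j(u)$ and $Y_j'(u)$ is at most $1/4$ on average over $j$. Hence the conditional probabilities of $\{Y_j(u)\ne1\}$ and $\{Y_j'(u)\ne2\}$ have a sum whose average over $j$ is at least $3/4$.

On $E$, we have $S_j(u)=1$, $S'_j(u)=2$ and $\Delta_j(u)\le2\tau$, unless $|\Delta_j(u)-\tau|>30/\beta$. By Lemma 1, this exception occurs together with $E$ with probability at most $p_0/20$. Since the two runs have the same law,

$$\frac34\tilde{\mathbb P}(G)\le\frac2n\sum_j\tilde{\mathbb P}(B_j(u))+\frac{p_0}{10}.$$

Thus the average $\tilde\rho$ of $\tilde{\mathbb P}(B_j(u))$ over $j$ and $u\in\mathcal J$ is at least $p_0/4$.

*Step 4: return to the original rates.* The modified jump rates have stationary total $1+\bar\nu$ and are multiplied by $\beta$ for a duration $2\tau$. The relative entropy is therefore

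$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=2\tau(1+\bar\nu)(\beta\log\beta-\beta+1)\le2\tau(1+\bar\nu)\beta\log\beta .$$

Let $\rho$ be the average corresponding to $\tilde\rho$ under $\mathbb P$. Draw $(j,u)$ uniformly under both laws, and apply data processing to the indicator of $B_j(u)$. This gives $\tilde\rho\log(1/\rho)\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2$. Hence

$$\log(1/\rho)\le C_2(1+\tau\beta\log\beta),\qquad C_2=8(1+\bar\nu)/p_0 .$$

Since $t\ge\tau$ was arbitrary, we can tile the time axis, apart from an initial segment, with intervals $\mathcal J$. The theorem follows. ∎

**Remark 1.** A short additional delay does not help. Suppose that $Y_j(u)$ only has to match $S_j(u-\delta)$ for some $\delta\ge0$. Repeat Steps 1–3 with $\beta=1$, $b=u-\delta-\tau-31$ and $w=100+2\delta$, applying Lemma 1 at time $u-\delta$. The extra factor $e^{\lambda\delta}$ in (8) is cancelled by the larger $w$. The mismatch is therefore at least $p_0/4$ whenever $K(1+\delta)\le\tau/C_1$.

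## V. Minimum Packet Size and Asymptotic Insights

For $0<\varepsilon<1$, let $\Lambda=\log(1/\varepsilon)$ and define

$$\bar K(\varepsilon)=1+\frac{\Lambda}{\log(1+\Lambda/\tau)} .$$

**Theorem 3.** *There are positive constants $c,C,\varepsilon_0,n_0$, depending only on $\mathbf Q$, such that for all $n\ge n_0$, $\lambda\ge1$ and $1/n\le\varepsilon\le\varepsilon_0$,*

$$c\,\bar K(\varepsilon)\le K^*(\varepsilon)\le C\,\bar K(\varepsilon).$$

*The upper bound is attained by $\mathcal A_\ell$, for a suitable $\ell$, from every initial configuration.*

*Proof.* Let $\zeta=\Lambda/\tau$. Since $\Lambda\le\log n$, we have $\zeta\le\lambda$. Choose $\varepsilon_0$ so that $\Lambda>2C_2\ge2$.

For the upper bound, apply Theorem 1 with

$$\eta=\frac{\zeta}{2C_0},\qquad \ell=\left\lceil\frac{6C_0\Lambda}{\log(1+\zeta)}\right\rceil .$$

Concavity gives $\log(1+\eta)\ge\log(1+\zeta)/(2C_0)$. So the mismatch is at most $20e^{\Lambda/2-3\Lambda}\le\varepsilon$, and the protocol uses $24M\ell=O(\bar K(\varepsilon))$ symbols.

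For the lower bound, apply Theorem 2 with

$$\beta=\max\left\{1,\ \frac{\zeta}{2C_2\log(1+\zeta)}\right\}.$$

Since $\zeta/\log(1+\zeta)\le1+\zeta$, we have both $\beta\le\lambda$ and $\beta\le1+\zeta$. Hence $\tau\beta\log\beta\le\Lambda/(2C_2)$. Every protocol with $K\le\beta\tau/C_1$ then satisfies

$$\liminf_{T\to\infty}\langle B\rangle_T\ge e^{-C_2-\Lambda/2}>\varepsilon .\tag{9}$$

Therefore $K^*(\varepsilon)>\Lambda/(2C_1C_2\log(1+\zeta))$. Combining this with $K^*(\varepsilon)\ge1$ completes the proof. ∎

We first specialize this result to a fixed error probability and to constant rates.

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold.*

*(a) For fixed $\varepsilon$, $K^*(\varepsilon)=\Theta(1+\tau)$, which is the order of the average version age.*

*(b) For fixed $\lambda$, the minimum packet size is $\log_2\log n+O(1)$ bits, uniformly over $1/n\le\varepsilon\le\varepsilon_0$.*

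*(c) $K^*(1/n)=\Theta\big(1+\log n/\log(1+\lambda)\big)$.*

*Proof.* Parts (a) and (b) follow from $1+\tau\le\bar K(\varepsilon)\le1+\tau+\Lambda$. For (c), substitute $\Lambda=\lambda\tau$. ∎

Intuitively, $\tau$ is the typical number of pushes that have left the source but have not yet reached most nodes. The alphabet must be large enough to keep that many epidemics apart.

Next, we turn from mismatch to accuracy. We call the source *persistent* if

$$g(r)=\min_{m\ne m'}\big(P_{mm}(r)-P_{mm'}(r)\big)>0\qquad\text{for all }r\ge0 .$$

For example, if all transition rates equal $q$, as for the symmetric binary source of [1], then $g(r)=e^{-Mqr}$.

If $\tau\to\infty$, the estimate in the proof of Lemma 1 shows that the ages diverge in probability. Then $\mathsf a_{\rm tb}$ tends to $\sum_m\pi_m^2$, the accuracy of an independent guess drawn from $\pi$. We therefore study accuracy for bounded $\tau$.

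**Corollary 2.** *Let the source be persistent. Then no protocol, of any packet size, has accuracy greater than $\mathsf a_{\rm tb}$. Moreover, fix $\tau_0>0$ and suppose that $\tau\le\tau_0$. For large $n$ and $1/n\le\varepsilon\le\varepsilon_1$, the smallest alphabet that achieves accuracy at least $\mathsf a_{\rm tb}-\varepsilon$ has size $\Theta(\bar K(\varepsilon))$. Here $\varepsilon_1>0$ and the implied constants depend only on $\mathbf Q$ and $\tau_0$.*

*Proof.* The probability that $\Delta_j(u)=\infty$ vanishes as $u\to\infty$, so we may ignore this event. Condition on the seed, the schedule and the source path up to time $u-\Delta_j(u)$. These determine $S_j(u)$ and $Y_j(u)$, since no later push has reached $j$. By the Markov property, $Q(u)$ then has distribution $P_{S_j(u),\,\cdot}(\Delta_j(u))$.

Choosing $Y_j(u)\ne S_j(u)$ thus lowers the conditional probability of being correct by at least $g(\Delta_j(u))$. With $g_0=\min_{r\le2\tau_0}g(r)>0$, we obtain

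$$\mathsf a_{\rm tb}-\mathsf a(\mathcal P)\ge g_0\liminf_{T\to\infty}\langle B\rangle_T\ge0 .\tag{10}$$

Taking $\tau_0=\tau$ proves the first claim.

Now let $\varepsilon_1=\min\{g_0,\varepsilon_0\}^2$. By (10), an accuracy loss of at most $\varepsilon$ forces $\liminf_T\langle B\rangle_T\le\sqrt\varepsilon$. Applying (9) with $\sqrt\varepsilon$ in place of $\varepsilon$ gives $K\ge c\bar K(\sqrt\varepsilon)\ge c\bar K(\varepsilon)/2$. The upper bound follows from Theorem 3 and $\mathsf a(\mathcal P)\ge\mathsf a_{\rm tb}-\mathsf e(\mathcal P)$. ∎

Finally, we fix the alphabet and ask how much accuracy is lost.

**Corollary 3.** *Let the source be persistent, fix $\tau>0$, and let $\lambda=(\log n)/\tau$. There are positive constants $c,C,K_0$, depending only on $\mathbf Q$ and $\tau$, such that for large $n$ and $K_0\le K\le c\log n$,*

$$K^{-CK}\le\mathsf a_{\rm tb}-\sup_{\mathcal P}\mathsf a(\mathcal P)\le K^{-cK},$$

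*where the supremum is over all $K$-symbol protocols.*

*Proof.* For the lower bound, use (10) and Theorem 2 with $\beta=C_1K/\tau$, which lies in $[1,\lambda]$ in the stated range. For the upper bound, use Theorem 1 with $\ell=\lfloor K/(24M)\rfloor$ and $\eta=K/(2C_0\tau)$. The resulting loss is at most $20e^{K/2}(1+K/(2C_0\tau))^{-\ell}$, which is at most $K^{-cK}$ for large $K$. ∎

In this regime, no fixed packet size attains the optimal accuracy as $n\to\infty$. However, the loss decreases doubly exponentially in the number of bits, at a rate that does not depend on the network size.

## VI. Conclusion and Future Work

We determined, up to an additive constant, the number of bits per packet needed to reproduce timeliness-based gossip in large FC networks with $\lambda\ge\lambda_s$, for error probabilities between $1/n$ and a small constant. A self-stabilizing finite-state rule attains this size. Unlimited memory, clocks, identities and shared randomness can save at most a constant number of bits. For persistent sources and bounded $\tau$, the same expression gives the packet size needed for near-optimal accuracy.

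We have not optimized the constants, and the exact coefficient in the exponent of Corollary 3 remains open. For sources that are not persistent, Theorem 3 still applies, but the best estimate can depend on the age of a packet as well as its content. Finding the packet size needed for optimal accuracy in that case is a further problem. It also remains to determine whether version age governs the minimum alphabet size in other topologies.
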